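# A Short Proof of the Stationarity Correspondences for Penalized Linear Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jara-Moroni, Pang and Wächter related the stationary points of a linear program with complementarity constraints (LPCC) to those of three difference-of-convex (DC) penalty problems. This paper gives a short, self-contained proof of their results under no additional assumptions. At a feasible point of the LPCC, weak stationarity, local minimality and strong stationarity each say that the objective is locally minimal on the zero set of a nonnegative concave function. One lemma, a local form of the classical vertex argument for concave penalties, therefore gives all the correspondences. The proof uses no linear programming duality, error bound or multiplier system.

## 1 Introduction

This paper concerns the LPCC

$$\underset{z=(x,y,w)\in\Omega}{\text{minimize}}\ \ h(z)\triangleq c^Tx+d^Ty\qquad\text{subject to}\quad y^Tw=0, \tag{1}$$

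where

$$\Omega\triangleq\{(x,y,w)\in\mathbb R^t\times\mathbb R^{2n}_+\mid Ax+By\ge f,\ Mx+Ny+q=w\}.$$

The data are arbitrary; in particular, $\Omega$ may be unbounded. For $\rho>0$, Jara-Moroni, Pang and Wächter [4] studied the penalty problems

$$\underset{z\in\Omega}{\text{minimize}}\ \ \theta^{\rm PL}(z)\triangleq h(z)+\rho\sum_{i=1}^n\min(y_i,w_i), \tag{2}$$

$$\underset{z\in\Omega}{\text{minimize}}\ \ \theta^{\rm BL}(z)\triangleq h(z)+\rho\,y^Tw, \tag{3}$$

and, with $\Omega_{xy}\triangleq\{(x,y)\mid (x,y,Mx+Ny+q)\in\Omega\}$,

$$\underset{(x,y)\in\Omega_{xy}}{\text{minimize}}\ \ c^Tx+d^Ty+\rho\,y^T(Mx+Ny+q). \tag{4}$$

Their main result is spread over Propositions 3–6, 8 and 10 of [4]. (We use the numbering of the February 2016 preprint.) The following theorem contains all six. Its terms are defined in Sections 2 and 3.

**Theorem 1.** Let $\bar z\in\Omega$.

(a) Fix $\rho>0$. The point $\bar z$ is a local minimizer of (2) if and only if it is d-stationary for (2). This holds if and only if $\bar z$ solves every linear program obtained from (2) by replacing each minimum with an argument that attains it at $\bar z$.

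(b) Fix $\rho>0$. The point $\bar z$ is critical for (2) if and only if it solves the convex program obtained from (2) as follows: each minimum with $\bar y_i\ne\bar w_i$ is replaced with the argument that is smaller at $\bar z$, and each remaining minimum with $\max(y_i,w_i)$.

(c) Suppose that $\bar z$ is feasible for (1). In each row below, the left property holds if and only if the right property holds for some $\rho>0$. If the right property holds for one $\rho>0$, it holds for all larger $\rho$.

| For the LPCC, $\bar z$ is | For the penalty problem |
|---|---|
| a local minimizer | $\bar z$ is a local minimizer of (2) |
| weakly stationary | $\bar z$ is critical for (2) |
| strongly stationary | $\bar z$ is stationary for (3) |
| strongly stationary | $(\bar x,\bar y)$ is stationary for (4) |

The earlier proofs that we know treat these rows separately. For the first row, [4] splits the LPCC into linear pieces and invokes the exactness of a linear penalty on each piece. The recent work of Hu, Liu, Zeng and Zhang [3, Proposition 3 and Remark 1] also works piece by piece, obtaining exactness from linear programming duality or from Hoffman's error bound. For the third row, the standard proof shifts the multipliers of one optimality system to get those of another; see Ralph and Wright [9, Section 5] and the restatement in [2, Theorem 1]. Computations of this kind give the last two rows in [4]. For the second row, Proposition 6 of [4] proves that criticality implies weak stationarity; the converse is announced in Section 3 there but is not part of that proposition.

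Our proof replaces all of these arguments with one observation. After $\Omega$ is intersected with a small cube about $\bar z$, a concave penalty needs to be checked at only finitely many points. Checking vertices is the classical route to *global* exactness of concave penalties, and the idea is not ours; see Le Thi, Pham Dinh and Muu [5], and the related work of Mangasarian and Pang [7] on complementarity constraints. Our contribution is to apply it locally, both to the penalty in (2) and to linearizations of the penalties. This removes the decomposition into pieces, the duality theorem and the multiplier computations from the proof of (c). Parts (a) and (b) have short direct proofs. The only polyhedral fact that we need is proved below.

Section 2 recalls the stationarity concepts for (1). Section 3 recalls those for the penalty problems and proves the lemma. Section 4 proves Theorem 1, taking the three penalties in turn. For completeness we also cover the two remaining propositions of [4], which compare the stationarity concepts and give finite termination of the DC algorithm when its subproblems are solvable.

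## 2 Concepts of Stationarity

Let $\bar z$ be feasible for (1), and put

$$\mathcal I_y\triangleq\{i\mid \bar y_i=0<\bar w_i\},\qquad \mathcal I_w\triangleq\{i\mid \bar y_i>0=\bar w_i\},\qquad \mathcal I_0\triangleq\{i\mid \bar y_i=0=\bar w_i\}.$$

The relaxed set, the restricted set, and the piece indexed by $\mathcal J\subseteq\mathcal I_0$ are

$$\begin{aligned}
F_{\rm rx}&\triangleq\{z\in\Omega\mid y_i=0\ (i\in\mathcal I_y),\ \ w_i=0\ (i\in\mathcal I_w)\},\\
F_{\rm rs}&\triangleq\{z\in F_{\rm rx}\mid y_i=w_i=0\ (i\in\mathcal I_0)\},\\
F_{\mathcal J}&\triangleq\{z\in F_{\rm rx}\mid y_i=0\ (i\in\mathcal J),\ \ w_i=0\ (i\in\mathcal I_0\setminus\mathcal J)\}.
\end{aligned}$$

We use the definitions of [4, Definition 1]; see [10] for their background.

**Definition 2.** The feasible point $\bar z$ is

- *strongly stationary* if it minimizes $h$ on $F_{\rm rx}$;
- *weakly stationary* if it minimizes $h$ on $F_{\rm rs}$;
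- *B-stationary* if it minimizes $h$ on every $F_{\mathcal J}$. □

Throughout, we use the following fact, which is seen by moving along a segment:

$$\text{a local minimizer of an affine function on a convex set is a global minimizer.} \tag{5}$$

The next result is Proposition 2 of [4], with the same argument. It is not needed for Theorem 1.

**Proposition 3.** At a feasible point of (1),

$$\text{strongly stationary}\ \Rightarrow\ \text{local minimizer}\ \Leftrightarrow\ \text{B-stationary}\ \Rightarrow\ \text{weakly stationary}.$$

*Proof.* Positive coordinates of $(\bar y,\bar w)$ stay positive near $\bar z$, so near $\bar z$ the feasible set of (1) coincides with $\bigcup_{\mathcal J}F_{\mathcal J}$. The equivalence follows from (5). The implications follow from $\bar z\in F_{\rm rs}\subseteq F_{\mathcal J}\subseteq F_{\rm rx}$. □

## 3 The Difference of Convex Functions Approach

A point $\bar z\in\Omega$ is *d-stationary* for an objective $\theta$ if its directional derivative satisfies $\theta'(\bar z;z-\bar z)\ge0$ for all $z\in\Omega$. For the differentiable problems (3) and (4), this condition on the respective feasible set is called *stationarity*.

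If $\theta=f_1-f_2$ with $f_1,f_2$ convex, then $\bar z$ is *critical* if

$$\partial f_2(\bar z)\cap\big(\partial f_1(\bar z)+\mathcal N(\bar z;\Omega)\big)\neq\emptyset,$$

where $\mathcal N$ denotes the normal cone. For (2) we take the decomposition of [4], namely $f_1=h$ and $f_2(z)=\rho\sum_i\max(-y_i,-w_i)$.

The first lemma is Minkowski's classical theorem. We include its usual proof so that no work is left to a citation.

**Lemma 4.** A bounded polyhedron $P$ is the convex hull of a finite set.

*Proof.* Describe $P$ by finitely many inequalities. Let $V$ consist of the points of $P$ that are the unique solution of their active inequalities, read as equations. There are finitely many active sets, so $V$ is finite.

If $z\in P\setminus V$, its active equations hold along a line through $z$. This line meets $P$ in a segment with $z$ strictly between the endpoints, and each endpoint has an additional active inequality. Induction on the number of inactive inequalities gives $z\in\operatorname{conv}V$. □

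The second lemma is the heart of the proof.

**Lemma 5.** Let $p:\Omega\to[0,\infty)$ be concave, and let $\bar z\in Z\triangleq\{z\in\Omega\mid p(z)=0\}$. Then $\bar z$ locally minimizes $h$ on $Z$ if and only if it locally minimizes $h+\rho p$ on $\Omega$ for some $\rho>0$. The latter property persists when $\rho$ increases. If $p$ is linear, the word "locally" may be omitted in both places.

*Proof.* The "if" part and the persistence hold because $p\ge0$ and $p$ vanishes on $Z$, which contains $\bar z$.

For the converse, take a closed cube $Q$ centered at $\bar z$ such that $h\ge h(\bar z)$ on $Z\cap Q$. By Lemma 4, $\Omega\cap Q=\operatorname{conv}V$ with $V$ finite. For $v\in V$, the inequality

$$h(v)+\rho\,p(v)\ \ge\ h(\bar z)$$

holds for every $\rho$ if $p(v)=0$, and for all large $\rho$ if $p(v)>0$. Hence one $\rho>0$ serves all of $V$. By concavity, the inequality extends from $V$ to $\Omega\cap Q$.

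If $p$ is linear, then $Z$ is convex and (5) applies to both problems. □

## 4 DC Penalty Functions

Theorem 1(c) comes from three choices of $p$ in Lemma 5:

| $p(z)$ | Zero set in $\Omega$ |
|---|---|
| $\sum_i\min(y_i,w_i)$ | the feasible set of (1) |
| $\sum_{\mathcal I_y}y_i+\sum_{\mathcal I_w}w_i+\frac12\sum_{\mathcal I_0}(y_i+w_i)$ | $F_{\rm rs}$ |
| $\bar w^Ty+\bar y^Tw$ | $F_{\rm rx}$ |

### 4.1 The piecewise linear penalty

For $\xi\in[0,1]^n$, define the linear functions

$$\ell_\xi(z)\triangleq\sum_{i=1}^n\big[\xi_iy_i+(1-\xi_i)w_i\big],\qquad L_\xi\triangleq h+\rho\,\ell_\xi .$$

For $\bar z\in\Omega$, not necessarily feasible for (1), let

$$\Xi(\bar z)\triangleq\{\xi\in[0,1]^n\mid \xi_i=1\text{ if }\bar y_i<\bar w_i,\ \ \xi_i=0\text{ if }\bar y_i>\bar w_i\},$$

and let $\Xi_0(\bar z)\triangleq\Xi(\bar z)\cap\{0,1\}^n$. Then

$$\theta^{\rm PL}\le L_\xi\ \text{ everywhere},\qquad \theta^{\rm PL}(\bar z)=L_\xi(\bar z)\qquad\text{for all }\xi\in\Xi(\bar z). \tag{6}$$

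The functions $L_\xi$ with $\xi\in\Xi_0(\bar z)$ are the objectives of the linear programs in Theorem 1(a). The next result is that statement, and is Proposition 3 of [4]. The reduction to active linear functions is standard; compare [1, Lemma 1].

**Proposition 6.** For $\rho>0$ and $\bar z\in\Omega$, the following are equivalent.

(a) $\bar z$ is a local minimizer of (2);

(b) $\bar z$ is d-stationary for (2);

(c) $\bar z$ minimizes $L_\xi$ on $\Omega$ for every $\xi\in\Xi_0(\bar z)$.

*Proof.* Strict inequalities between $\bar y_i$ and $\bar w_i$ persist near $\bar z$. So for $z$ near $\bar z$,

$$\theta^{\rm PL}(z)-\theta^{\rm PL}(\bar z)=\min_{\xi\in\Xi_0(\bar z)}L_\xi(z-\bar z).$$

The right side is positively homogeneous in $z-\bar z$, so for every $z$ it equals $(\theta^{\rm PL})'(\bar z;z-\bar z)$. Since $\Omega$ is convex, each of (a), (b) and (c) says that the right side is nonnegative on $\Omega$. □

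The first row of Theorem 1(c) combines Propositions 4 and 5 of [4].

**Proposition 7.** A point $\bar z\in\Omega$ is a local minimizer of (1) if and only if it is feasible for (1) and is a local minimizer of (2) for some $\rho>0$. In that case it is a local minimizer of (2) for every larger $\rho$.

*Proof.* Both properties include feasibility for (1). Apply Lemma 5 with $p(z)=\sum_i\min(y_i,w_i)$. □

#### 4.1.1 Criticality and weak stationarity

The function $f_2$ is a separable sum of maxima of two linear functions, and its subgradients at $\bar z$ are the vectors $-\rho\nabla\ell_\xi$ with $\xi\in\Xi(\bar z)$. The definition of criticality therefore reads $-\nabla L_\xi\in\mathcal N(\bar z;\Omega)$ for some such $\xi$. That is,

$$\bar z\text{ is critical for (2)}\iff \bar z\text{ minimizes }L_\xi\text{ on }\Omega\text{ for some }\xi\in\Xi(\bar z). \tag{7}$$

The objective of the convex program in Theorem 1(b) is

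$$U(z)\triangleq\max_{\xi\in\Xi(\bar z)}L_\xi(z)=h(z)+\rho\Big[\sum_{\bar y_i<\bar w_i}y_i+\sum_{\bar y_i>\bar w_i}w_i+\sum_{\bar y_i=\bar w_i}\max(y_i,w_i)\Big].$$

The next result contains Theorem 1(b) and is the equivalence in Proposition 6 of [4]. In place of subdifferential calculus, we use the familiar nearest-point argument from the theory of matrix games.

**Proposition 8.** For $\rho>0$ and $\bar z\in\Omega$, the following are equivalent.

(a) $\bar z$ is critical for (2);

(b) $U(z-\bar z)\ge0$ for all $z\in\Omega$;

(c) $\bar z$ minimizes $U$ on $\Omega$.

*Proof.* By (6), $L_\xi(\bar z)=U(\bar z)$ for all $\xi\in\Xi(\bar z)$. Thus $U(z-\bar z)=U(z)-U(\bar z)$, so (b) ⇔ (c). By (7), (a) ⇒ (b).

Suppose that (a) fails. Take a closed cube $Q$ centered at $\bar z$, and write $\Omega\cap Q=\operatorname{conv}V$ with $V$ finite. By (5) and (7), the compact convex set

$$K\triangleq\big\{\big(L_\xi(v-\bar z)\big)_{v\in V}\ \big|\ \xi\in\Xi(\bar z)\big\}$$

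misses the orthant $\mathbb R^V_+$. Let $u\in K$ be nearest to the orthant, and put $\lambda\triangleq\max(-u,0)\neq0$, componentwise. Then $u$ is also the point of $K$ nearest to $u+\lambda$, so

$$\lambda^Tu'\le\lambda^Tu=-\|\lambda\|_2^2<0\qquad\text{for all }u'\in K.$$

Hence $z\triangleq\sum_v\lambda_vv\big/\sum_v\lambda_v\in\Omega$ satisfies $L_\xi(z-\bar z)<0$ for all $\xi\in\Xi(\bar z)$, and (b) fails. □

We turn to the second row of Theorem 1(c). Its "if" part is the last assertion of Proposition 6 of [4].

**Proposition 9.** A feasible point $\bar z$ of (1) is weakly stationary if and only if it is critical for (2) for some $\rho>0$. In that case it is critical for every larger $\rho$.

*Proof.* For every $\xi\in\Xi(\bar z)$, the function $\ell_\xi$ is nonnegative on $\Omega$ and its zero set contains $F_{\rm rs}$. The zero set equals $F_{\rm rs}$ if $\xi_i=\frac12$ on $\mathcal I_0$. Now apply (7) and Lemma 5 with $p=\ell_\xi$. For the "if" part and the persistence, use the $\xi$ supplied by (7). For the "only if" part, take $\xi_i=\frac12$ on $\mathcal I_0$. □

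#### 4.1.2 The DC algorithm applied to (2)

The DC algorithm [8] starts from $z^1\in\Omega$. At step $k$ it chooses $\xi^k\in\Xi(z^k)$ and takes as $z^{k+1}$ a minimizer of $L_{\xi^k}$ on $\Omega$. With zero tolerance, it stops when $\theta^{\rm PL}(z^{k+1})\ge\theta^{\rm PL}(z^k)$.

Finite termination is Proposition 7 of [4], where the entries of $\xi^k$ are restricted to a finite set. It goes back to Mangasarian [6] for vertex iterates. Neither restriction is needed.

**Proposition 10.** Suppose that each subproblem encountered has an optimal solution. Then the algorithm stops at some finite step $k$, and $z^k$ is critical for (2). If $z^k$ is feasible for (1), it is weakly stationary.

*Proof.* By (6),

$$\theta^{\rm PL}(z^{k+1})\le L_{\xi^k}(z^{k+1})\le L_{\xi^k}(z^k)=\theta^{\rm PL}(z^k).$$

At termination equality holds throughout. So $z^k$ is critical by (7), and Proposition 9 applies.

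If the algorithm never stops, then $\theta^{\rm PL}(z^k)$ decreases strictly. There are finitely many active sets, so for some $j<k$ the points $z^j$ and $z^{k+1}$ have the same active constraints in $\Omega$. Both points $z^{k+1}\pm\varepsilon(z^j-z^{k+1})$ then lie in $\Omega$ for small $\varepsilon>0$. The optimality of $z^{k+1}$ forces $L_{\xi^k}(z^j)=L_{\xi^k}(z^{k+1})$. Thus $\theta^{\rm PL}(z^j)\le L_{\xi^k}(z^j)\le\theta^{\rm PL}(z^k)$, a contradiction. □

Solvability of the subproblems is implicit in [4], since the iterates are otherwise undefined. It does not follow from the hypothesis made there that the LPCC is bounded below. For example, minimize $-y$ subject to $w=1$ and $0\le y\perp w\ge0$. There is only one feasible point, but the subproblem at $(y,w)=(2,1)$ is unbounded for every $\rho$.

### 4.2 The bilinear penalty in $(y,w)$

The third row of Theorem 1(c) is Proposition 8 of [4].

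**Proposition 11.** A feasible point $\bar z$ of (1) is strongly stationary if and only if it is stationary for (3) for some $\rho>0$. In that case it is stationary for every larger $\rho$.

*Proof.* The linear function $p(z)\triangleq\bar w^Ty+\bar y^Tw$ is nonnegative on $\Omega$, with zero set $F_{\rm rx}\ni\bar z$. Moreover,

$$\nabla\theta^{\rm BL}(\bar z)^T(z-\bar z)=(h+\rho p)(z)-(h+\rho p)(\bar z).$$

So $\bar z$ is stationary for (3) exactly when it minimizes $h+\rho p$ on $\Omega$. Apply Lemma 5. □

### 4.3 The quadratic penalty in $(x,y)$

The last row of Theorem 1(c), which is Proposition 10 of [4], follows from Proposition 11 and the next statement.

**Proposition 12.** For $\rho>0$, a point $(\bar x,\bar y)\in\Omega_{xy}$ is stationary for (4) if and only if $(\bar x,\bar y,M\bar x+N\bar y+q)$ is stationary for (3).

*Proof.* The map $T(x,y)\triangleq(x,y,Mx+Ny+q)$ is an affine bijection from $\Omega_{xy}$ onto $\Omega$, and the objective of (4) is $\theta^{\rm BL}\circ T$. Hence $T$ matches the feasible segments of the two problems and the derivatives of the objectives along them. □

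This completes the proof of Theorem 1.

## 5 Conclusions

The correspondences of [4] at feasible points of an LPCC are instances of one lemma, whose proof uses only concavity and the finiteness of the vertex set of a polytope. The lemma also explains why the penalties behave differently. The sum of minima is concave, so the lemma applies to it directly and recovers every local minimizer. The product $y^Tw$ is not concave, so the lemma applies to its linearization instead. That linearization vanishes on all of $F_{\rm rx}$, which is why it detects strong stationarity.

## References

[1] Y. Cui and J.S. Pang. On the finite number of directional stationary values of piecewise programs. arXiv:1803.00190 (2018).

[2] J. Hall, A. Nurkanović, F. Messerer, and M. Diehl. LCQPow – A solver for linear complementarity quadratic programs. arXiv:2211.16341 (2022).

[3] Z. Hu, X. Liu, S. Zeng, and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888 (2026).

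[4] F. Jara-Moroni, J.S. Pang, and A. Wächter. A study of the difference-of-convex approach for solving linear programs with complementarity constraints. Preprint (February 11, 2016). Published in *Mathematical Programming* 169 221–254 (2018).

[5] H.A. Le Thi, T. Pham Dinh, and L.D. Muu. Exact penalty in d.c. programming. *Vietnam Journal of Mathematics* 27 169–178 (1999).

[6] O.L. Mangasarian. Solution of general linear complementarity problems via nondifferentiable concave minimization. *Acta Mathematica Vietnamica* 22(1) 199–205 (1997).

[7] O.L. Mangasarian and J.S. Pang. Exact penalty functions for mathematical programs with linear complementarity constraints. *Optimization* 42 1–8 (1997).

[8] T. Pham Dinh and H.A. Le Thi. Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica* 22(1) 289–355 (1997).

[9] D. Ralph and S.J. Wright. Some properties of regularization and penalization schemes for MPECs. *Optimization Methods and Software* 19(5) 527–556 (2004).

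[10] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research* 25(1) 1–22 (2000).
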